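# Sharp Limits on Gust Rejection for Position and Heading Tracking on SE(3) under Thrust and Torque Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how accurately a rigid body with bounded single-axis thrust and bounded torque can follow a bounded, strictly feasible reference when isotropic white noise of intensity $\gamma$ perturbs its acceleration. Among causal controllers that ultimately respect a fixed angular-rate bound above the rate of the reference, the least long-run root-mean-square position error has order $\gamma^{8/5}$ as $\gamma\to0$. For every $\gamma$, the supremum of the exponents $\theta$ for which $\exp(\theta\sqrt{\text{position error}})$ can have a finite long-run mean is exactly $\sqrt{8/3}\,(T_{\max}/m-g)^{3/2}/\gamma^2$. Started with zero attitude error, the filtered saturated controller of Martins, Cardeira, and Oliveira attains the first limit after retuning, but some moment of its error is infinite under every tuning. Adding a recovery mode yields one controller that attains the first limit and comes arbitrarily close to the second. The rate bound cannot be dropped: at a fixed set point, an axisymmetric vehicle that gives up its heading and spins attains the optimal order $\gamma^4$.

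## I. Introduction

### A. Motivation and Literature Review

A thrust-propelled vehicle opposes a gust by turning and then pushing. Its torque limits restrict how soon it can push in the right direction, and its thrust limit restricts how hard. Both therefore limit the tracking accuracy of any controller.

Hybrid feedback achieves global tracking for these vehicles [2]–[4], also when both inputs saturate [5]. Martins, Cardeira, and Oliveira [1] recently obtained global asymptotic and semi-global exponential tracking of position and heading by passing a saturated position law through two first-order filters. Their robustness guarantee is qualitative. It does not say how large the error is under a persistent gust, or how much smaller another design could make it.

For linear plants with bounded inputs, saturated linear feedback does not make the double integrator input-to-state stable [6]. Under random forcing, bounded variance has been obtained for critically stable plants [7], [8] and studied for the double integrator [9], and the saturated single integrator has been solved explicitly [10]. These works do not identify the best error attainable by an underactuated vehicle.

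The closest results are probabilistic. Kearney and Majumdar [11] found the tail $\exp(-\sqrt{8/3}\,a^{3/2}\sqrt r)$, up to a prefactor, for the area swept by a unit Brownian motion with drift $-a$ before it reaches zero. This area is the stopping distance of a point mass braking on a line. Hairer [12] obtained algebraic energy tails for a weakly damped oscillator pair using corrected powers of the energy, a technique borrowed here.

### B. Contributions

For isotropic white-noise gusts and bounded, strictly feasible references, this work proves two limits over all causal controllers and shows that both are sharp.

1. Under a fixed angular-rate bound exceeding the rate of the reference, the optimal root-mean-square error has order $\gamma^{8/5}$ for small $\gamma$. The architecture of [1], suitably tuned and started with zero attitude error, attains this order.
2. The optimal tail exponent is the constant of [11], rescaled by the noise intensity, with $a=T_{\max}/m-g$. It does not depend on the inertia or the torque limits. The controller of [1] has tail exponent zero, so here it can be improved substantially.

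A single controller attains the first limit and approaches the second from every initial state, while tracking the heading exactly outside an arbitrarily small fraction of time. To the author's knowledge, neither limit has previously been established for this class of vehicles.

### C. Organization

Sections II and III fix the notation and the problem. Section IV proves the lower bounds. Section V analyzes the controller of [1], and Section VI constructs the controllers that show sharpness. Section VII evaluates the bounds for one vehicle, and Section VIII concludes.

## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[x]_\times y=x\times y$. The letter $C$ denotes a finite constant that may change between occurrences. A constant is *absolute* if it depends on no parameter.

Let $W$ be a standard three-dimensional Brownian motion for a filtration $(\mathcal F_t)$. The long-run mean of a nonnegative process $X$ is
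$$\langle X\rangle:=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E X(s)\,ds .$$
The vector $G_{t,h}:=\gamma\int_t^{t+h}(t+h-s)\,dW(s)$ is Gaussian, independent of $\mathcal F_t$, with covariance $(\gamma^2h^3/3)I_3$. Every centered Gaussian scalar $Z$ satisfies
$$\mathbb P(|x+Z|>s)\ge\mathbb P(|Z|>s)\qquad\forall\,x\in\mathbb R,\ s\ge0. \tag{1}$$

## III. Problem Statement

Consider the vehicle of [1] with a gust of intensity $\gamma>0$:
$$dp=v\,dt,\qquad dv=\Big(\frac TmRe_3-ge_3\Big)dt+\gamma\,dW, \tag{2a}$$
$$\dot R=R[\omega]_\times,\qquad J\dot\omega=[J\omega]_\times\omega+\tau . \tag{2b}$$
Here $J=\operatorname{diag}(J_1,J_2,J_3)\succ0$ and the initial state is deterministic. A controller is *admissible* if its inputs are progressively measurable and satisfy $0<T\le T_{\max}$ and $|\tau_i|\le\tau_{\max,i}$. It may use the exact state, memory, randomization, and the whole future of the reference. It is *$\Omega$-bounded* if, almost surely, $\|\omega(t)\|\le\Omega$ for all sufficiently large $t$.

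The deterministic reference consists of a position $p_d(t)\in\mathbb R^3$ and a heading $\nu_d(t)\in\mathbb S^1$. As in [1], [4], for $u_3>0$ let $R_d(u,\nu)$ be the rotation with third column along $u$ and first column along $(u_3\nu_1,\,u_3\nu_2,\,-u_1\nu_1-u_2\nu_2)$. This map is smooth, and the resulting frame has heading $\nu$. Define $u_n:=\ddot p_d+ge_3$ and $R_n:=R_d(u_n,\nu_d)$, and let $\omega_n$ be the angular velocity of $R_n$.

**Assumption 1.** The signal $p_d$, its first four derivatives, and the first two derivatives of $\nu_d$ are bounded. Moreover, $\inf e_3^\top u_n>0$ and $\sup m\|u_n\|<T_{\max}$. With $U_1:=\sup\|\omega_n\|$ and $U_2:=\sup\|\dot\omega_n\|$,
$$\Omega>U_1,\qquad \tau_{\max,i}>J_iU_2+\tfrac12|J_j-J_l|U_1^2$$
whenever $\{i,j,l\}=\{1,2,3\}$. □

Apart from the choice of $\Omega$, these are the feasibility conditions of [1], with actual suprema in place of estimates. For hovering they allow any positive torque limits. Fix $\eta>0$ such that $\Omega_1:=U_1+\eta\le\Omega$ and
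$$\tau_{\max,i}\ge J_i(U_2+\eta)+\tfrac12|J_j-J_l|\Omega_1^2+\eta. \tag{3}$$
Since $\dot p_d$ is bounded, $u_n$ has time average $ge_3$. Hence $a:=T_{\max}/m-g>0$.

Let $\tilde p:=p-p_d$ and $\tilde v:=v-\dot p_d$. Performance is measured by
$$\mathcal E:=\langle\|\tilde p\|^2\rangle^{1/2},\qquad \Theta:=\sup\big\{\theta\ge0:\langle e^{\theta\sqrt{\|\tilde p\|}}\rangle<\infty\big\}.$$
For $\theta<\Theta$, the long-run frequency of $\|\tilde p\|>r$ is $O(e^{-\theta\sqrt r})$.

**Problem 1.** Find the smallest order of $\mathcal E$ as $\gamma\to0$ and the supremum of $\Theta$ over admissible $\Omega$-bounded controllers. Decide whether one controller can approach both. □

## IV. Lower Bounds for Arbitrary Controllers

Define
$$K:=\frac{T_{\max}}m\,\frac{\|\tau_{\max}\|+(J_{\min}+J_{\max})\Omega^2}{J_{\min}},\qquad \theta^*:=\sqrt{\frac83}\,\frac{a^{3/2}}{\gamma^2}.$$

**Theorem 1.** *Let Assumption 1 hold. For every $\gamma>0$ and every admissible controller:*

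*(a) $\mathcal E\ge\frac3{32}(m/T_{\max})^3\gamma^4$.*

*(b) If the controller is $\Omega$-bounded, then $\mathcal E\ge\frac58\,3^{2/5}K^{-3/5}\gamma^{8/5}$.*

*(c) For some $c_0>0$ and all large $r$, $\langle\mathbf 1\{\|\tilde p\|>r\}\rangle\ge c_0r^{-1/4}e^{-\theta^*\sqrt r}$. In particular, $\Theta\le\theta^*$.*

*Proof.* Write $b:=Re_3$. Integrating (2a) gives
$$\tilde p(t+h)=Y+\int_0^h(h-s)\frac{T(t+s)}m\,b(t+s)\,ds+G_{t,h}, \tag{4}$$
where $Y$ is $\mathcal F_t$-measurable. Let $n$ be an $\mathcal F_t$-measurable unit vector. Suppose that the component along $n$ of the integral in (4) has modulus at most $B$ with probability tending to one as $t\to\infty$. With $Z\sim\mathcal N(0,\gamma^2h^3/3)$, conditioning on $\mathcal F_t$ and using (1) yields
$$\liminf_{t\to\infty}\mathbb P(\|\tilde p(t+h)\|>s)\ge\mathbb P(|Z|>s+B).$$
Fatou's lemma and the triangle inequality in $L^2$ then give
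$$\mathcal E\ge\big(\mathbb E(|Z|-B)_+^2\big)^{1/2}\ge\gamma h^{3/2}/\sqrt3-B. \tag{5}$$

For (a), take any fixed $n$, $B=T_{\max}h^2/(2m)$, and $h^{1/2}=\sqrt3\,m\gamma/(2T_{\max})$.

For (b), choose $n$ orthogonal to both $b(t)$ and $\dot b(t)$. With probability tending to one, $\|\omega\|\le\Omega$ on $[t,t+h]$. On that event,
$$\|\ddot b\|\le\|\omega\|^2+\|\dot\omega\|\le mK/T_{\max},$$
so $(T/m)|n^\top b(t+s)|\le Ks^2/2$, however the thrust is modulated. Thus (5) holds with $B=Kh^4/24$. Taking $h^{5/2}=3\sqrt3\,\gamma/K$ proves (b).

For (c), integration by parts over $[t-1,t]$ gives
$$\|\tilde v(t)\|\le\|\tilde p(t)\|+\|\tilde p(t-1)\|+C+\|G'_t\|, \tag{6}$$
where $G'_t$ is an $\mathcal F_t$-measurable Gaussian vector whose law does not depend on $t$. The claim is immediate unless $\langle\mathbf 1\{\|\tilde p\|>r_0\}\rangle<1/8$ for some $r_0$. In that case, (6) provides $C_1\ge\sup\|p_d\|$ such that the events $A_t:=\{\|p(t)\|\le C_1,\ \|v(t)\|\le C_1\}$ satisfy
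$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P(A_s)\,ds\ge\frac12 .$$
The vertical drift of $v$ is at most $a$. Hence, on $A_t$, one has $\|\tilde p(t+h)\|>r$ whenever
$$-e_3^\top G_{t,h}>r+ah^2/2+C_1(2+h).$$
This event is independent of $A_t$. For $h=\sqrt{6r/a}$, its probability is the standard Gaussian tail at a point $x$ with
$$\frac{x^2}2=\frac{3\,(4r+O(\sqrt r))^2}{2\gamma^2(6r/a)^{3/2}}=\theta^*\sqrt r+O(1).$$
For large $x$, that tail is at least a constant times $x^{-1}e^{-x^2/2}$. Averaging over $t$ proves the estimate, and Markov's inequality gives $\Theta\le\theta^*$. ∎

**Remark 1.** If the thrust axis never points below the horizon, the same argument applies to upward excursions with $g$ in place of $a$. When $T_{\max}>2mg$, approaching $\theta^*$ therefore requires inverted flight. □

## V. Filtered Saturated Tracking under Gusts

The controller of [1], called the *nominal controller* below, sets $u=u_f+u_n$, $T=m\|u\|$, and
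$$\dot u_f=-k_f(u_f-u_s),\qquad \dot u_s=-k_s\big(u_s+\sigma(k_pz_1+k_vz_2)\big),$$
$$z_1=\tilde p+\Big(\frac1{k_f}+\frac1{k_s}\Big)\tilde v+\frac{u_f}{k_fk_s},\qquad z_2=\tilde v+\frac{u_f}{k_f}+\frac{u_s}{k_s}.$$
The componentwise saturation $\sigma$ is smooth, odd, increasing, and concave on $\mathbb R_{>0}$, with limit $M<\inf e_3^\top u_n$. The filter states start, and hence remain, in $[-M,M]^6$.

Let $\omega_d$ be the angular velocity of $R_d(u,\nu_d)$ and let $\tilde R:=R_d^\top R$. The torque is
$$\tau=J\tilde R^\top\dot\omega_d-[J\tilde R^\top\omega_d]_\times\tilde R^\top\omega_d+\tau_{\rm fb}. \tag{7}$$
The hybrid feedback $\tau_{\rm fb}$ of [1] vanishes at *zero attitude error*, meaning that $R=R_d$, $\omega=\omega_d$, and the path-lifting state represents the zero rotation. Its saturation levels are chosen so that $\|\tau_{\rm fb}\|\le\eta$.

The two filters make $u_f$ twice continuously differentiable even under white noise. Zero attitude error is therefore invariant along every gust path. On this set, $d\tilde v=u_f\,dt+\gamma\,dW$ and the three axes decouple. With $c:=k_v/k_p$, each component $(y,w)$ of $(z_1+cz_2,\,z_2)$ obeys
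$$dy=(w-cf(y))\,dt+\beta\,dW_i,\qquad dw=-f(y)\,dt+\gamma\,dW_i, \tag{8}$$
where $f(y):=\sigma(k_py)$ and $\beta:=\gamma(c+1/k_f+1/k_s)$. Let $\mathcal L$ be the generator of (8), and define
$$F(y):=\int_0^yf,\qquad H:=1+\frac{w^2}2+F(y),\qquad \kappa:=\frac{3cM^2}{\gamma^2}-\frac32 .$$
The next lemma follows the corrector method of [12].

**Lemma 1.** *For every $q>1$ and $\epsilon>0$ there is a smooth function $V=H^q(1+O(H^{-1/2}))$ such that*
$$\limsup_{H\to\infty}\Big|\frac{\mathcal LV}{qH^{q-1}}-\frac{\gamma^2}3(q-1-\kappa)\Big|\le\epsilon .$$

*Proof.* All estimates refer to $H\to\infty$, where $y=O(H)$ and $w=O(H^{1/2})$. With $\mathcal D:=\beta\partial_y+\gamma\partial_w$,
$$\mathcal L=(w-cf)\partial_y-f\partial_w+\tfrac12\mathcal D^2 .$$
Direct computation gives $\mathcal DH=\gamma w+\beta f$ and
$$\mathcal LH=-\frac{\gamma^2\kappa}3+\chi(y),\qquad \chi:=c(M^2-f^2)+\frac{\beta^2}2f'\ge0. \tag{9}$$
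Consequently,
$$\frac{\mathcal LH^q}{qH^{q-1}}=-\frac{\gamma^2\kappa}3+\chi+(q-1)\frac{\gamma^2w^2}{2H}+o(1). \tag{10}$$
Since $\chi$ vanishes at infinity, there is a smooth compactly supported $\chi_\epsilon$ with $|\chi-\chi_\epsilon|\le\epsilon$. Set
$$Z:=w\Big(\frac{(q-1)\gamma^2}3\,y+\frac12\int_0^y\chi_\epsilon\Big),\qquad V:=H^q-qH^{q-2}Z .$$
Then $Z=O(H^{3/2})$, $\mathcal DZ=O(H)$, and
$$\mathcal LZ=\frac{(q-1)\gamma^2}3(w^2-yf)+\frac{\chi_\epsilon w^2}2+O(H^{1/2}).$$
Because $f(y)\to\pm M$, one has $yf=F+o(H)$, so $w^2-yf=\frac32w^2-H+o(H)$. Also $\chi_\epsilon w^2/2=\chi_\epsilon H+O(1)$. Therefore
$$\frac{\mathcal LZ}H=(q-1)\gamma^2\Big(\frac{w^2}{2H}-\frac13\Big)+\chi_\epsilon+o(1). \tag{11}$$
Finally, $\mathcal LH^{q-2}=O(H^{q-3})$ and $\mathcal DH^{q-2}=O(H^{q-5/2})$ imply
$$\mathcal L(H^{q-2}Z)=H^{q-2}\mathcal LZ+O(H^{q-3/2}).$$
Subtracting (11) from (10) proves the claim. ∎

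Dynkin's formula applies to these functions, since (8) is globally Lipschitz and their derivatives up to order two grow polynomially.

The proof of Theorem 1(b) singles out the time scale $\gamma^{2/5}$. Accordingly, for $\mu>0$, let
$$k:=(\mu/\gamma)^{2/5},\qquad \ell:=\gamma k^{-3/2}=\mu^{-3/5}\gamma^{8/5},$$
and consider the tuning
$$k_f=k_s=k_v=k,\quad k_p=k^2,\quad M=2\gamma\sqrt k,\quad \sigma(s)=M\tanh(s/M). \tag{12}$$

**Theorem 2.** *Let Assumption 1 hold, and let the nominal controller start with zero attitude error.*

*(a) For every $\gamma_0>0$ there is $\mu>0$ such that, for all $\gamma\le\gamma_0$, the tuning (12) is admissible, is $\Omega$-bounded, and gives $\mathcal E\le C_0\ell$ with $C_0$ absolute.*

*(b) For every $\gamma>0$ and every admissible tuning, $\langle\|\tilde p\|^{2q}\rangle=\infty$ whenever $q>\max\{1,\kappa+1\}$. In particular, $\Theta=0$.*

*Proof.* (a) Along every path, the filters give
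$$\|u_f\|_\infty\le2\gamma^{4/5}\mu^{1/5},\qquad \|\dot u_f\|_\infty\le4\gamma^{2/5}\mu^{3/5},\qquad \|\ddot u_f\|_\infty\le8\mu. \tag{13}$$
The pair $(\omega_d,\dot\omega_d)$ is a smooth function of $u$, $\nu_d$, and their first two derivatives. The nominal values of these arguments lie in a compact subset of its domain. For small $\mu$, uniformly in $\gamma\le\gamma_0$, it follows that
$$M<\inf e_3^\top u_n,\quad m\|u\|\le T_{\max},\quad \|\omega_d\|\le\Omega_1,\quad \|\dot\omega_d\|\le U_2+\eta .$$
By (3) and (7), the inputs are admissible, whatever the attitude error. At zero attitude error, $\|\omega\|\le\Omega_1$.

Measure time in units of $1/k$ and length in units of $\ell$. Then (8) has $\gamma=c=1$, $\beta=3$, $f(y)=2\tanh(y/2)$, and $\kappa=21/2$. Let $\mathcal H$ be the sum of the three energies $H$ in these units. The scaled filter states are bounded by 2, so
$$\|\tilde p\|/\ell+\|\tilde v\|^2/(\ell k)^2\le C\mathcal H,\qquad \mathcal H\le C\big(1+\|\tilde p\|/\ell+\|\tilde v\|^2/(\ell k)^2\big), \tag{14}$$
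with $C$ absolute. Apply Lemma 1 with $q=4$ and $\epsilon=1$, sum over the axes, and add a constant. This gives a function $\mathcal V$ and absolute constants $c_1,C_1>0$ such that, in the original time,
$$c_1\mathcal H^4\le\mathcal V\le C_1\mathcal H^4,\qquad \mathcal L\mathcal V\le k(C_1-\mathcal H^2). \tag{15}$$
Dynkin's formula yields $\langle\mathcal H^2\rangle\le C_1$, and (14) proves (a).

(b) By Lemma 1 with small $\epsilon$, there is $V_0$ such that $\mathcal LV\ge1$ on $\{V\ge V_0\}$. Let $\Psi$ be smooth and convex, zero on $(-\infty,V_0]$, and of slope one on $[V_0+1,\infty)$. Then $\mathcal L\Psi(V)\ge\mathbf 1\{V\ge V_0+1\}$.

The drift of $w$ is bounded. Applying (1) over $[t-1,t]$ therefore bounds $\mathbb P(V(t)\ge V_0+1)$ away from zero for $t\ge1$. Hence $\mathbb E\Psi(V(t))\to\infty$, and so $\mathbb EH(t)^q\to\infty$. Since $H\le C(1+\|\tilde p\|+\|\tilde v\|^2)$, inequality (6) excludes $\langle\|\tilde p\|^{2q}\rangle<\infty$. ∎

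**Remark 2.** For hovering with constant heading, $\|\dot\omega_d\|\le\|\ddot u_f\|/g+o(1)$ as $\gamma\to0$ with $\mu$ fixed. By (13), $\mu=g\min_i\tau_{\max,i}/(16J_{\max})$ is then allowed for small $\gamma$ and a suitable bound on $\tau_{\rm fb}$. If $\Omega^2\le\|\tau_{\max}\|/J_{\max}$, the bounds of Theorems 1(b) and 2(a) both scale with the torque limit to the power $-3/5$. □

## VI. Attainment of the Limits

### A. Recovery Mode

Theorem 2(b) shows that large errors need a different law. It is built from one maneuver.

By (3), every attitude path with $\|\omega\|\le\Omega_1$ and $\|\dot\omega\|\le\eta$ has admissible torque. Any two attitude states with rates at most $\Omega_1$ can be joined by such a path in a fixed time $t_0$: ramp the rate to zero, rotate from rest to rest about a fixed axis, and ramp to the final rate. The thrust is set to $mg$ during this slew.

Fix $\alpha\in(0,a)$ with $\alpha\ne g$. For a unit vector $e$ and $L\ge t_0$, the maneuver $\mathrm{Burn}(e,L)$ slews to rest with thrust axis along $ge_3+\alpha e$. It then applies $T=m\|ge_3+\alpha e\|\in(0,T_{\max})$ for the rest of the time $L$. A burn started at time $s$ satisfies
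$$\big\|v(s+t)-v(s)-\alpha te-\gamma\big(W(s+t)-W(s)\big)\big\|\le b_0,\qquad 0\le t\le L, \tag{16}$$
where $b_0:=(2g+\alpha)t_0$ is independent of $L$ and $e$.

A *recovery*, with parameters $L,\bar v,L_h,\bar p$, consists of three steps.

1. *Brake.* If $\|v\|>\bar v$, execute $\mathrm{Burn}(-v/\|v\|,L)$ and repeat this step.
2. *Return.* If $\|p\|>\bar p$, set $e=-p/\|p\|$, execute $\mathrm{Burn}(e,L_h)$ and then $\mathrm{Burn}(-e,L_h)$, and go to step 1.
3. *Rejoin.* Slew in time $t_0$ so as to arrive on $(R_n,\omega_n)$. Reset the filters to zero and the path-lifting state to the zero rotation.

Every recovery lasts at least $t_0$ and ends with zero attitude error. Returning toward the origin suffices because $p_d$ is bounded.

In the next two lemmas, $\theta_\alpha:=\sqrt{8/3}\,\alpha^{3/2}/\gamma^2$, and expectations are conditional on the past at the stopping time when the maneuver starts. The proofs use only (16) and the boundedness of the drift of $v$ during step 3.

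**Lemma 2.** *For every $\theta_2\in(0,\theta_\alpha)$ there are $L,\bar v,C$ such that step 1, started at speed $w_0$, ends almost surely. The integral $D:=\int(1+\|v\|)\,dt$ over this step satisfies*
$$\mathbb Ee^{\theta_2\sqrt D}\le Ce^{Cw_0},\qquad \mathbb ED\le C(1+w_0^2). \tag{17}$$

*Proof.* Let $\Lambda:=2\alpha/\gamma^2$ and $\zeta:=\alpha^2/(3\gamma^2)$, so that $2\sqrt{\Lambda\zeta}=\theta_\alpha$. Choose $\epsilon\in(0,\zeta/2)$ with
$$\theta_3:=2\sqrt{\Lambda(\zeta-2\epsilon)}>\theta_2,$$
and then $L\ge t_0$ with $\Lambda b_0\le\epsilon L/2$. Let $v_j$ be the velocity after $j$ burns, $w_j:=\|v_j\|$, and $N$ the number of burns.

By (16),
$$w_{j+1}-w_j\le b_0+\|v_j+\Delta\|-\|v_j\|,$$
where $\Delta$ is conditionally Gaussian with mean $-\alpha Lv_j/w_j$ and covariance $\gamma^2LI_3$. The difference of norms has a law depending only on $w_j$ and is dominated by $\|\Delta\|$. As $w_j\to\infty$, it tends to the component of $\Delta$ along $v_j$. By dominated convergence, uniformly in $\lambda\in[0,\Lambda]$, some $\bar v\ge\alpha L$ ensures that, on $\{j<N\}$,
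$$\mathbb E\big[e^{\lambda(w_{j+1}-w_j)}\mid\text{past}\big]\le e^{L(\epsilon-\alpha\lambda+\gamma^2\lambda^2/2)},\qquad 0\le\lambda\le\Lambda. \tag{18}$$

Write
$$\Sigma_n:=\sum_{j=1}^nw_j=nw_0+\sum_{j=0}^{n-1}(n-j)(w_{j+1}-w_j).$$
Apply (18) successively with $\lambda=\Lambda(n-j)/n$, a linear tilt familiar from busy-period asymptotics [13]. At $\lambda=\Lambda s$, one has $-\alpha\lambda+\gamma^2\lambda^2/2=-6\zeta s(1-s)$. Also $\sum_{i=1}^n\frac in(1-\frac in)\ge(n-1)/6$. Hence
$$\mathbb E\big[\mathbf 1\{N\ge n\}e^{\Lambda\Sigma_n/n}\big]\le e^{\Lambda w_0+\zeta L}e^{-(\zeta-\epsilon)Ln}. \tag{19}$$
In particular, $N$ has an exponential tail. The arithmetic–geometric mean inequality gives
$$\theta_3\sqrt{L\Sigma_n}\le\Lambda\Sigma_n/n+(\zeta-2\epsilon)Ln .$$
Summing over the events $\{N=n\}$ and using (19),
$$\mathbb Ee^{\theta_3\sqrt{L\Sigma_N}}\le Ce^{\Lambda w_0}. \tag{20}$$

It remains to account for motion within the burns. By (16), $D\le Lw_0+L\Sigma_N+Y$, where
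$$Y:=\sum_{j<N}Y_j,\qquad Y_j:=L(1+\alpha L+b_0+\gamma W_j^*).$$
Here $W_j^*$ is the largest displacement of $W$ from its initial value during the $j$-th interval of length $L$. The $Y_j$ are i.i.d. with all exponential moments. For small $s>0$, Cauchy–Schwarz and (19) give
$$\mathbb Ee^{sY}\le\sum_{n\ge0}\mathbb P(N=n)^{1/2}\big(\mathbb Ee^{2sY_0}\big)^{n/2}\le Ce^{\Lambda w_0}.$$
Thus $\mathbb Ee^{q\sqrt Y}\le C_qe^{\Lambda w_0}$ for every $q$. Since $\theta_2<\theta_3$, Hölder's inequality and (20) prove the first bound in (17). That bound gives $(\theta_2\sqrt D-Cw_0)_+$ a uniformly exponential tail, which implies the second. ∎

**Lemma 3.** *For every $\theta\in(0,\theta_\alpha)$, the parameters can be chosen so that a recovery started at $(p_0,v_0)$ ends almost surely. With $\rho:=1+\sqrt{\|p_0\|}+\|v_0\|$, the integrals over the recovery satisfy*
$$\mathbb E\int e^{\theta\sqrt{\|p\|}}dt\le Ce^{C\rho},\qquad \mathbb E\int(1+\|p\|^2)\,dt\le C\rho^6. \tag{21}$$
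*The recovery also ends if $W$ is replaced by zero.*

*Proof.* Choose $\theta<\theta_1<\theta_2<\theta_\alpha$, and take $L,\bar v$ from Lemma 2. Call the two burns of step 2, together with the following step 1, a *cycle*.

Consider a cycle starting at distance $X=\|p\|>\bar p$, and require $\bar p\ge d:=\alpha L_h^2$. During the two burns, the velocity differs from a triangular profile along $e$ by at most
$$w^*:=\bar v+2b_0+\gamma W^*,$$
where $W^*$ is the largest displacement of $W$ over the time $2L_h$. The triangular profile covers the distance $d$ and ends at rest. Let $\xi:=2L_h(1+w^*)+D$, with $D$ from the subsequent braking. The cycle lasts at most $\xi$, keeps $\|p\|\le X+\xi$, and ends at a distance $X'\le X-d+\xi$.

By (17), $\mathbb E\xi\le C(1+L_h)^{3/2}$ with $C$ independent of $L_h$. Fix $L_h\ge t_0$ so large that $\mathbb E\xi\le d/2$. Again by (17), $\mathbb Ee^{\theta_2\sqrt\xi}\le C$.

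The next step is a subgeometric drift argument of the kind in [14]. For $\lambda\in(0,\theta]$, let $\lambda':=\lambda\theta_1/\theta$ and $U(x):=e^{\lambda'\sqrt x}$. The increment $\Delta:=\sqrt{X-d+\xi}-\sqrt X$ satisfies
$$\Delta\le\frac{\xi-d}{2\sqrt X},\qquad |\Delta|\le\frac{|\xi-d|}{\sqrt X},\qquad \Delta\le\sqrt\xi .$$
Using $e^s\le1+s+\frac12s^2e^{\max\{s,0\}}$,
$$\frac{\mathbb EU(X')}{U(X)}\le1-\frac{\lambda'd}{4\sqrt X}+\frac{C\lambda'^2}X\le1-\frac{\lambda'd}{8\sqrt X},$$
provided $\bar p$ is large, independently of $\lambda$. Let $X_0,X_1,\dots$ be the distances at the ends of the successive braking steps. Telescoping over the executed cycles gives
$$\mathbb E\sum_j\frac{U(X_j)}{\sqrt{X_j}}\le\frac8{\lambda'd}\,\mathbb EU(X_0). \tag{22}$$
Each summand is at least $\lambda'$, so there are finitely many cycles almost surely.

The conditional expected contribution of a cycle to $\int e^{\lambda\sqrt{\|p\|}}dt$ is at most
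$$e^{\lambda\sqrt X}\,\mathbb E\big[\xi e^{\theta\sqrt\xi}\big]\le C\lambda^{-1}U(X)/\sqrt X .$$
Let $D_0$ be the value of $D$ for the initial braking. That step contributes at most $C\lambda^{-2}U(\|p_0\|+D_0)$, and $X_0\le\|p_0\|+D_0$. Jensen's inequality and (17) give $\mathbb EU(\|p_0\|+D_0)\le Ce^{C\lambda\rho}$. Step 3 contributes at most $C$ in expectation. Together with (22),
$$\mathbb E\int e^{\lambda\sqrt{\|p\|}}dt\le C\lambda^{-2}e^{C\lambda\rho},\qquad 0<\lambda\le\theta .$$
Taking $\lambda=\theta$ gives the first bound in (21). Taking $\lambda=\theta/\rho$ and using $1+x^2\le C\lambda^{-4}e^{\lambda\sqrt x}$ gives the second.

If $W\equiv0$, each braking burn lowers the speed by at least $\alpha L-b_0>0$. Moreover $\xi\le C(1+L_h)$, so $L_h$ may be chosen above to ensure $\xi\le d/2$ as well. Each cycle then lowers $\|p\|$ by at least $d/2$. ∎

### B. A Controller for Both Limits

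The two modes are united by a switch, in the spirit of [15]. Given $\Gamma>\Omega$, the *supervised controller* runs the nominal controller with tuning (12) until $\mathcal H\ge\Gamma$ or $\|\omega\|\ge\Gamma$. It then executes a recovery and resumes nominal operation.

If $\|\omega\|>\Omega_1$ at the switch, the recovery is preceded by $\tau=-\tau_0J\omega/\|J\omega\|$ and $T=mg$, where $\tau_0:=\min_i\tau_{\max,i}$. This stops the rotation in time $\|J\omega\|/\tau_0$.

**Theorem 3.** *Let Assumption 1 hold, let $\gamma_0>0$, and take $\mu$ from Theorem 2(a). For all $\gamma\le\gamma_0$, $\theta\in(0,\theta^*)$, and $\delta>0$, the supervised controller can be tuned so that, from every initial state of the vehicle, it is admissible, is $\Omega$-bounded, and achieves*
$$\mathcal E\le C_0'\,\mu^{-3/5}\gamma^{8/5},\qquad \Theta\ge\theta,$$
*with $C_0'$ absolute. The heading equals $\nu_d$ except on a set of times of long-run expected fraction at most $\delta$. If $W$ is replaced by zero, at most one recovery occurs, and it ends in finite time.*

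*Proof.* Choose $\alpha$ with $\theta_\alpha>\theta$ and apply Lemma 3. Both modes are admissible. Let $S_n$ be the time of the $n$-th switch and $Q_n$ the end of the corresponding recovery. Below, $C$ may depend on $\gamma$ and $\theta$, but not on $\Gamma$, $n$, or the initial state.

*Initial transient.* Before $S_1$, (14) bounds $\tilde p$ and $\tilde v$. The drift of $\tilde v$ is bounded, so a sufficiently large Brownian increment over a unit interval forces a switch. Hence $\mathbb ES_1<\infty$. At $S_1$, both $\mathcal H$ and $\|\omega\|$ have deterministic bounds, so stopping the rotation takes a bounded time. By (21), the interval $[0,Q_1]$ contributes nothing to the long-run means in question.

After $Q_1$, one has $\|\omega\|\le\Omega_1$, and nominal operation has zero attitude error. The controller is therefore $\Omega$-bounded, and its heading is exact outside recoveries.

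*Frequency of recoveries.* Step 3 starts with $\|p\|\le\bar p$ and $\|v\|\le\bar v$. By (14), $\mathcal H(Q_n)^{1/2}\le C(1+W^*)$, where $W^*$ is the largest displacement of $W$ during that step. Thus $\mathcal H(Q_n)^{1/2}$ has bounded exponential moments of each order given $\mathcal F_{S_n}$. In particular, $\mathbb E[\mathcal V(Q_n)\mid\mathcal F_{S_n}]\le C_2$, with $C_2$ independent of $\Gamma$.

Let $\mathcal N(t):=\sum_{n\ge1}\mathbb P(S_n\le t)\le1+t/t_0$, and let $I_t:=[0,t]\cap\bigcup_{n\ge1}[Q_n,S_{n+1})$. Apply Dynkin's formula and (15) on each interval of $I_t$. Since $\mathcal V\ge0$ and $\mathcal V(S_{n+1})\ge c_1\Gamma^4$, summation gives
$$c_1\Gamma^4(\mathcal N(t)-1)-C_2\mathcal N(t)+k\,\mathbb E\int_{I_t}\mathcal H^2ds\le kC_1t .$$
For $c_1\Gamma^4\ge2C_2$, it follows that
$$\limsup_{t\to\infty}\frac{\mathcal N(t)}t\le\frac C{\Gamma^4},\qquad \limsup_{t\to\infty}\frac1t\,\mathbb E\int_{I_t}\mathcal H^2ds\le C_1. \tag{23}$$

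*Cost of recoveries.* At $S_{n+1}$, the quantity $\rho$ of Lemma 3 satisfies
$$\rho^2\le C\mathcal H(S_{n+1})\le C(\Gamma+\mathcal H(Q_n)).$$
Because $p_d$ is bounded, (21) gives
$$\mathbb E\Big[\mathbf 1\{S_{n+1}\le t\}\int_{S_{n+1}}^{Q_{n+1}}(1+\|\tilde p\|^2)\,ds\Big]\le C\Gamma^3\,\mathbb P(S_n\le t).$$
By (23), recoveries occupy a long-run fraction at most $C/\Gamma$ and contribute at most $C/\Gamma$ to $\mathcal E^2$. By (14) and (23), nominal operation contributes at most an absolute multiple of $\ell^2$. Choosing $C/\Gamma\le\min\{\ell^2,\delta\}$ proves the claims on $\mathcal E$ and on the heading.

With $\Gamma$ now fixed, the first bound in (21) similarly bounds the expected integral of $e^{\theta\sqrt{\|\tilde p\|}}$ over each later recovery by a constant. At most $1+t/t_0$ recoveries start by time $t$, and $\tilde p$ is bounded during nominal operation. Hence $\langle e^{\theta\sqrt{\|\tilde p\|}}\rangle<\infty$.

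*Absence of gusts.* If $W\equiv0$ and a recovery occurs, it ends by Lemma 3 with $\mathcal H(Q_1)\le C$. Take $\Gamma$ above this constant as well. Afterwards $\dot H=-cf^2\le0$ on each axis, so no further switch occurs. ∎

**Remark 3.** Since $\gamma_0$ is arbitrary, Theorems 1 and 3 solve Problem 1. Over admissible $\Omega$-bounded controllers,
$$\inf\mathcal E\asymp\gamma^{8/5}\quad(\gamma\to0),\qquad \sup\Theta=\sqrt{\frac83}\,\frac{(T_{\max}/m-g)^{3/2}}{\gamma^2}\quad(\gamma>0).\qquad\square$$

### C. Necessity of the Rate Bound

A spinning vehicle can steer by timing its thrust, as in [16]. Torque-free rotation has no speed limit, and this changes the exponent.

**Theorem 4.** *Let $J_1=J_2$, $p_d\equiv0$, and $T_{\max}>mg$, and let the torque limits be positive. Over all admissible controllers, with no requirement on heading or angular rate, $\inf\mathcal E\asymp\gamma^4$.*

*Proof.* The lower bound is Theorem 1(a). For the upper bound, first let $\gamma=1$, and choose $\phi\in(0,\pi/2)$ with $T_{\max}\cos\phi>mg$. An axisymmetric body with vertical angular momentum has a torque-free motion with
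$$Re_3=(\sin\phi\cos t,\ \sin\phi\sin t,\ \cos\phi).$$
For a unit vector $e=(x_1,x_2,x_3)$, apply
$$\frac Tm=\frac{g+\alpha x_3}{\cos\phi}+\frac{2\alpha}{\sin\phi}(x_1\cos t+x_2\sin t).$$
For small $\alpha>0$, this thrust is admissible for every $e$. The drift of $v$ is $\alpha e$ plus a bounded $2\pi$-periodic term with zero mean, so (16) holds for some $b_0$.

Use these burns, replace step 3 by waiting for a time $t_0$ with $T=mg$, and run recoveries consecutively. Their initial values of $\rho$ have uniformly bounded moments. By (21), the resulting error $\mathcal E_1$ is finite.

For general $\gamma$, the process $\gamma^4p(t/\gamma^2)$ solves (2a) with intensity $\gamma$ and the same range of thrust. The rescaled attitude $R(t/\gamma^2)$ is still torque-free. This rotation can be reached with admissible torque in a finite deterministic time: stop, slew, and run a stopping maneuver in reverse. That transient does not affect the estimates for the subsequent recoveries, so $\mathcal E\le C\gamma^4$ with $C$ independent of $\gamma$. ∎

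## VII. Numerical Example

The following values come from the formulas above, not from simulation. The vehicle of [1] has $m=0.46$ kg, $T_{\max}=7$ N, $\tau_{\max,i}=0.5$ N·m, and $J=\operatorname{diag}(2.24,2.9,5.3)\times10^{-3}$ kg·m². For $\gamma=1\ \mathrm{m\,s^{-3/2}}$ and $\Omega=10$ rad/s, Theorem 1 gives $\mathcal E\ge3.6$ mm and $\theta^*\approx20.5\ \mathrm m^{-1/2}$.

The published gains $k_p=9$, $k_v=6$, and $M=2$ give $\kappa=8/\gamma^2-3/2$. When $\gamma^2>16/3$, (9) makes the expected energy grow at least linearly, so (6) gives $\mathcal E=\infty$ even with zero attitude error. The supervised controller can keep $\mathcal E$ finite at every intensity.

## VIII. Conclusion

For white-noise gusts and bounded, strictly feasible references, the optimal root-mean-square error under an angular-rate bound has order $\gamma^{8/5}$, and the optimal tail exponent is set by the thrust reserve and the gust intensity alone. The filtered architecture of [1] can be improved only by a constant factor in the first measure. In the second, a rarely used recovery mode raises its exponent from zero to any value below the optimum.

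The best constant in the $\gamma^{8/5}$ law is not determined, nor is it shown that one controller attains $\Theta=\theta^*$. The constructions assume known $\gamma$, exact state information, and no torque disturbance. Their slews are open loop, and no robustness to model error is claimed for them.
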